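# A DETERMINISTIC EQUIVALENT FOR TRAINED TWO-LAYER NETWORKS IN THE WHOLE OVERPARAMETRIZED REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the performance of a single hidden layer network whose input connections are learnt, in the sense that they follow the Bayesian posterior. For $n$ neurons and $T$ well-spread data of dimension $p$, the results hold whenever $T=o(np)$, so the data may far outnumber the neurons. For deterministic data, arbitrary labels and convex losses, we reduce the free energy to a convex problem over the laws of single neurons. In regression, the trained output is asymptotically Gaussian. Its mean solves a non-linear equation that describes feature learning, while its covariance is given by the resolvent of the *untrained* kernel. Formulas for the training and test errors follow. The range is sharp in order, since the equivalent can fail when $T$ is proportional to $np$.

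***Index Terms*—** Neural networks, deterministic equivalents, feature learning, optimal transport.

## 1. INTRODUCTION

Two obstacles stand in the way of an exact theory of neural networks: the non-linear activations and the learning of the inner weights. Louart and Couillet [1], and then [2], dealt with the first by concentration of measure, for a random and frozen connectivity matrix $W$ and deterministic data. They left the learning of $W$ to later work.

The posterior law of $W$ has since been widely studied. For a fixed dataset and growing width, it is described by a Gaussian process [3] and its large deviations [4]. For $T$ proportional to $n$, there are predictions from statistical physics [5, 6, 7] and analyses of linear or weakly non-linear networks [8, 9]. The closest theorem we know of is that of [10]. It allows any depth, assumes Gaussian inputs and a teacher drawn from the prior, and reduces the network to a generalized linear model when $T=o(\min(n,p)^{3/2})$. The natural scale $T\approx np$ has been reached for the linearized network [11], which learns no features. Mean-field theory [12] does describe feature learning, but in our normalization its finite-width error bound [13] is of order $T$, as large as the quantity to be computed.

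We treat here the whole range $T=o(np)$, with no statistical model for the training data. Precisely, let $\Phi$ and $\Lambda$ be the covariance and the log-Laplace transform of the output vector of the untrained network. For labels $y$ and noise level $\gamma$, we show that the trained output is within Wasserstein distance $o(\sqrt T)$ of

$$\mathcal N\big(y-\gamma v,\ \gamma\Phi(\Phi+\gamma I_T)^{-1}\big),\qquad\text{where}\quad \gamma v+\nabla\Lambda(v)=y .$$

The equation for $v$ is that of mean-field theory and of the saddle point in [5]. Our correction to it is of the Thouless–Anderson–Palmer type [14].

When $T\gg n$, the empirical kernel has negligible rank and each neuron may carry an unbounded amount of information, so the resolvent method of [1] is unavailable. We work with entropy instead. The proof borrows the martingale coupling of [15], decorrelation by conditioning [16, 17] and Maurey's sampling argument [18]. Its main new step is Proposition 5, a Gaussian decomposition of the output that is valid under *every* joint law of the neurons.

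## 2. SYSTEM SETTING

The network receives data $X=[x_1,\dots,x_T]\in\mathbb R^{p\times T}$. Its connectivity matrix $W$ has rows $w_1,\dots,w_n\in\mathbb R^p$, and its vector of outputs is

$$f=\sum_{i=1}^n z_i(w_i)\in\mathbb R^T,\qquad z_i(w)\equiv\beta_i\,\sigma(X^{\mathsf T}w+b_i),$$

with $\sigma$ acting on each entry. The offsets $b_i\in\mathbb R^T$ are arbitrary and deterministic. The output weights $\beta\in\mathbb R^n$ are fixed, typically at $\pm n^{-1/2}$, until Corollary 1, where they are trained too.

Given a prior $\mu$ on $\mathbb R^p$ and a loss $L:\mathbb R^T\to[0,\infty)$, the trained matrix has law

$$P(dW)=e^{F-L(f)}\mu^{\otimes n}(dW),\qquad F\equiv-\log \mathrm E_\mu e^{-L(f)} .$$

For Gaussian $\mu$ and smooth $\sigma$ and $L$, this is the invariant law of gradient descent with weight decay and white noise. By the Gibbs variational principle, the *free energy* $F$ satisfies

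$$F=\min_{P'}\big\{\mathrm E_{P'}L(f)+\mathrm{KL}(P'\|\mu^{\otimes n})\big\},\tag{1}$$

with the minimum attained at $P$.

In regression, $L(f)=\|y-f\|^2/(2\gamma)$ with $\gamma>0$ fixed, and the training error is the random variable

$$E_{\rm train}=\tfrac1T\|y-f\|^2,\qquad W\sim P.$$

To assess generalization, we take i.i.d. pairs $(x_t,y_t)$, train on the first $T-1$, and let $p^-$ be the resulting law of $f_T$. For a bounded Lipschitz criterion $c$, such as a truncated square error, we set

$$E_{\rm test}=\mathrm E\int c(y_T,u)\,p^-(du).$$

Our aim is to evaluate $F$, $E_{\rm train}$ and $E_{\rm test}$.

## 3. MAIN RESULTS

A constant $\kappa$ and the function $\sigma$ are fixed throughout. The letter $C$ denotes constants that depend only on them, and on $\gamma$ in regression. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, $\mathcal L(\cdot)$ for a law and $\mathcal W$ for the quadratic Wasserstein distance.

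### 3.1. Transport preliminaries

**Assumption 1** (Prior)**.** *The law $\mu$ is centered and is the image of a standard Gaussian vector under a $\kappa$-Lipschitz map.*

**Assumption 2** (Data and Output Weights)**.** *$\|x_t\|\le1$ for all $t$, and $\|\beta\|\le 1$.*

**Assumption 3** (Activation)**.** *The function $\sigma$ is Lipschitz. If $\mu=\mathcal N(0,I_p)$ and all $\|x_t\|=1$, it may also be a Lipschitz function plus a finite linear combination of steps.*

**Assumption 4** (Loss)**.** *$L\ge0$ is convex and $\sqrt{T+L}$ is $\kappa$-Lipschitz.*

These assumptions are in force from now on. They cover Gaussian and uniform weights, the ReLU and sign activations, and the square, logistic and hinge losses summed over the data. The small parameter of the study is

$$\rho\equiv\|\beta\|_\infty^2\,\|X\|^2 .$$

If $|\beta_i|=n^{-1/2}$ and $\|X\|^2=O(1+T/p)$, as for data drawn uniformly on the sphere, then $\rho=O\big(\frac1n+\frac T{np}\big)$.

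By Minkowski's inequality, any two random vectors $f,f'$ satisfy

$$\sqrt{T+\mathrm EL(f')}\le\sqrt{T+\mathrm EL(f)}+\kappa\|f-f'\|_{L^2}.\tag{2}$$

The *total correlation* of a joint law $P'$ with marginals $P_i'$ is $\tau(P')\equiv\mathrm{KL}(P'\|\otimes_iP'_i)$. It does not increase when independent Markov kernels are applied to the components, and

$$\mathrm{KL}(P'\|\otimes_i\mu_i)=\tau(P')+\sum_i\mathrm{KL}(P_i'\|\mu_i).\tag{3}$$

We also use the following published results.

- *Talagrand* [19]: $\mathcal W^2(\nu,\mathcal N(0,V))\le2\|V\|\,\mathrm{KL}(\nu\|\mathcal N(0,V))$.
- *Powers–Størmer* [20]: $\|M^{1/2}-N^{1/2}\|_F^2\le\|M-N\|_1$ for $M,N\succeq0$.
- *Caffarelli* [21]: a law with log-concave density relative to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a $1$-Lipschitz map.
- *Prékopa* [22]: marginals of log-concave functions are log-concave.
- *Gaussian Hölder inequality* [23, Theorem 1]: if $\xi\sim\mathcal N(0,R)$ with $R_{tt}=1$ and $R\preceq qI$, then $\mathrm E\prod_th_t(\xi_t)\le\prod_t(\mathrm Eh_t(\xi_t)^q)^{1/q}$ for measurable $h_t\ge0$.

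Composing $z_i$ with the map of Assumption 1, **we take $\mu$ standard Gaussian in the proofs**. None of the quantities below is changed by this. We abbreviate by $\mathrm{KL}(\nu)$ the relative entropy with respect to the standard Gaussian law. Optimal couplings are always chosen measurably.

The kernel of the untrained network is

$$\Phi\equiv\mathrm{Cov}_\mu(f)=\sum_i\mathrm{Cov}_\mu(z_i).$$

For $b_i=0$ and $\|\beta\|=1$, it is the centered version of the matrix $\Phi_X$ of [1]. The Poincaré inequality and the boundedness of steps give $\Phi_{tt}\le C$.

Our first result says that an entropy of order $T$ changes the neurons little in mean square.

**Proposition 1** (Transport of the Neurons)**.** *For each $\delta\in(0,\frac12]$ there is $\rho_0(\delta)>0$ with the following property. If $\rho\le\rho_0(\delta)$, there are numbers $A\ge1$ and $r\le\delta^{32}A^{-5}$, and $\sqrt r$-Lipschitz maps $\psi_i$ with values in $\mathbb R^T$, such that:*

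*(i) $\sum_i\mathrm E_\mu\|\nabla\psi_i\|_F^2\le AT$;*

*(ii) if $(w_i,g_i)$ is an optimal coupling of a law $\nu_i$ with $\mu$, then*
$$\sum_i\mathrm E\|z_i(w_i)-\psi_i(g_i)\|^2\le C\delta^4\Big(T+\sum_i\mathrm{KL}(\nu_i)\Big);$$

*(iii) $\Phi'\equiv\sum_i\mathrm{Cov}_\mu(\psi_i)$ satisfies $\operatorname{tr}\Phi'\le CT$ and $\|\Phi^{1/2}-\Phi'^{1/2}\|_F\le C\delta\sqrt T$.*

*For Lipschitz $\sigma$, one can take $\rho_0(\delta)=\delta^{32}/C$.*

*Proof.* For Lipschitz $\sigma$, take $\psi_i=z_i$. This map is $C|\beta_i|\|X\|$-Lipschitz, and each of its coordinates is $C|\beta_i|$-Lipschitz. Thus $r=C\rho$ and $A=C$ are suitable, (ii) follows from Talagrand's inequality, and $\Phi'=\Phi$.

Otherwise, define $\psi_i$ by replacing each step with a ramp of width $\delta^4$. Now $r=C\rho\delta^{-8}$ and $A=C\delta^{-8}$, so $r\le\delta^{32}A^{-5}$ for small $\rho$. We have $\|z_i-\psi_i\|^2\le C\beta_i^2N_i$, where $N_i(w)$ counts the entries of $X^{\mathsf T}w+b_i$ that fall in a ramp. With $q=\|X\|^2$, the Gaussian Hölder inequality gives $\log\mathrm E_\mu e^{N_i/q}\le C\delta^4T/q$. The Gibbs principle then gives $\mathrm E_{\nu_i}N_i\le C\delta^4T+q\,\mathrm{KL}(\nu_i)$. Therefore

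$$\sum_i\mathrm E_{\nu_i}\|z_i-\psi_i\|^2\le C\delta^4T+C\rho\sum_i\mathrm{KL}(\nu_i),$$

and (ii) follows from Talagrand's inequality applied to $\psi_i$.

For (iii), take $\nu_i=\mu$. By independence, the centered versions of $\sum z_i$ and $\sum\psi_i$ are within $C\delta^2\sqrt T$ in $L^2$. Both therefore have norm at most $C\sqrt T$, and $\|\Phi-\Phi'\|_1\le C\delta^2T$. Powers–Størmer concludes. ∎

In what follows, $\delta$ is given and $\rho\le\rho_0(\delta)$. We set

$$\bar\psi_i=\mathrm E_\mu\psi_i,\qquad \Phi'_S=\sum_{i\in S}\mathrm{Cov}_\mu(\psi_i),\qquad e_0=\delta^8\sqrt T/A,$$

so that $T\sqrt{rA}\le e_0^2$. The next statement, proved by the method of [15], takes the place of the trace lemma of [1].

**Proposition 2** (Gaussian Approximation)**.** *For independent $g_i\sim\mu$ and any $S\subset\{1,\dots,n\}$, the law of $\sum_{i\in S}(\psi_i(g_i)-\bar\psi_i)$ is within Wasserstein distance $e_0$ of $\mathcal N(0,\Phi'_S)$.*

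*Proof.* Write $g_i=B_i(1)$ for independent Brownian motions $B_i$. By the Clark–Ocone formula, the sum equals $\sum_{i\in S}\int_0^1\Gamma_i\,dB_i$, with $\Gamma_i(s)=\mathrm E[\nabla\psi_i(g_i)\mid B_i(s)]$. Let $M_s=\sum_{i\in S}\Gamma_i(s)\Gamma_i(s)^{\mathsf T}$. On an extended space the sum is $\int_0^1M_s^{1/2}dB$ for a Brownian motion $B$ in $\mathbb R^T$, while $\int_0^1(\mathrm EM_s)^{1/2}dB\sim\mathcal N(0,\Phi'_S)$. By independence,

$$\mathrm E\|M_s-\mathrm EM_s\|_F^2\le\sum_i\mathrm E\|\Gamma_i\Gamma_i^{\mathsf T}\|_F^2\le rAT .$$

Itô's isometry, Powers–Størmer and $\|\cdot\|_1\le\sqrt T\|\cdot\|_F$ bound the squared $L^2$ distance between the two integrals by $T\sqrt{rA}$. ∎

### 3.2. Deterministic Equivalent

The equivalent of $F$ has two parts. The first is the cost of moving the mean output to $m\in\mathbb R^T$ with independent neurons. The second is the free energy of Gaussian fluctuations that are constrained to be centered:

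$$\mathcal I(m)\equiv\inf\Big\{\sum_i\mathrm{KL}(\nu_i\|\mu)\ :\ \sum_i\mathrm E_{\nu_i}z_i=m\Big\},$$

$$\mathcal E_\Phi(m)\equiv\inf\big\{\mathrm EL(m+G)+\mathrm{KL}(\mathcal L(G)\|\mathcal N(0,\Phi))\ :\ \mathrm EG=0\big\}.$$

We shall prove that $F$ is close to

$$\bar F\equiv\inf_m\{\mathcal I(m)+\mathcal E_\Phi(m)\}.\tag{4}$$

Equivalently, $\mathcal E_\Phi(m)$ is the infimum of $\mathrm EL(m+\Phi^{1/2}\eta)+\mathrm{KL}(\mathcal L(\eta))$ over centered $\eta\in\mathbb R^T$.

**Proposition 3** (Gaussian Term)**.** *This infimum is attained by a $1$-Lipschitz image $\eta$ of a standard Gaussian vector. The function $\mathcal E_\Phi$ is convex, and for all $m,m'$ and $\Phi,\Phi'\succeq0$,*

$$\Big|\sqrt{T+\mathcal E_\Phi(m)}-\sqrt{T+\mathcal E_{\Phi'}(m')}\Big|\le\kappa\big(\|m-m'\|+\|\Phi^{1/2}-\Phi'^{1/2}\|_F\big).\tag{5}$$

*Proof.* Let $\xi\sim\mathcal N(0,I_T)$. The Gibbs principle gives, for every $\theta\in\mathbb R^T$,

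$$\mathcal E_\Phi(m)\ge-\log\mathrm E\exp\big(\theta^{\mathsf T}\xi-L(m+\Phi^{1/2}\xi)\big).$$

The right side is smooth in $\theta$ and tends to $-\infty$ at infinity. At its maximizer, the corresponding tilted law is centered, so it achieves equality. Caffarelli's theorem applies to this law. By Prékopa's theorem, the right side is convex in $m$, and so is its maximum over $\theta$.

The optimal $\eta$ has covariance at most $I_T$, by the Poincaré inequality. Using it as a candidate for $(m',\Phi')$ and applying (2) gives (5). ∎

We first bound $F$ from above, by correlating the neurons without changing their individual laws.

**Proposition 4** (Upper Bound)**.** *$F\le\bar F+C\delta(T+\bar F)$.*

*Proof.* Fix laws $\nu_i$ with $H=\sum_i\mathrm{KL}(\nu_i)<\infty$. Let $m=\sum_i\mathrm E_{\nu_i}z_i$ and $K=\lceil\delta^{-2}\rceil$.

*Blocks.* Assign the neurons independently and uniformly to blocks $I_1,\dots,I_K$. By the Poincaré inequality, $\mathrm{Cov}(\psi_i)\preceq rI_T$ and $\operatorname{tr}\Phi'\le AT$. Hence

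$$\mathrm E\sum_k\|\Phi'_{I_k}-\Phi'/K\|_F^2\le\sum_i\|\mathrm{Cov}(\psi_i)\|_F^2\le rAT.$$

Fix a partition that meets this bound. By Powers–Størmer, each $\mathcal N(0,\Phi'_{I_k})$ is within $e_0$ of $\mathcal N(0,\Phi'/K)$.

*A Gaussian model.* Let $\eta$ be optimal for $\mathcal E_{\Phi'}(m)$. Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian vectors, independent of $\eta$, with average $\bar\xi$. Set

$$\eta_k=K^{-1/2}\eta+\xi_k-\bar\xi,\qquad G_k=(\Phi'/K)^{1/2}\eta_k .$$

Then $\sum_kG_k=\Phi'^{1/2}\eta$. An orthogonal change of variables gives $\mathrm{KL}(\mathcal L(\eta_1,\dots,\eta_K))=\mathrm{KL}(\mathcal L(\eta))$. By (3), the total correlation of the $G_k$ is thus at most $\mathrm{KL}(\mathcal L(\eta))$.

Each $G_k$ is nearly Gaussian. Indeed, Proposition 3 and Clark–Ocone give $\eta=\int_0^1\Gamma\,dB$ with $\|\Gamma\|\le1$. For an independent Brownian motion $B'$, the vector $K^{-1/2}\eta+\sqrt{1-1/K}\,B'(1)$ has the law of $\eta_k$, whereas

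$$K^{-1/2}\eta+\int_0^1(I_T-\Gamma\Gamma^{\mathsf T}/K)^{1/2}dB'$$

is standard Gaussian by Lévy's characterization. The two integrands against $dB'$ differ by at most $1/K$ in operator norm. So $\mathcal L(G_k)$ is within $K^{-3/2}\sqrt{\operatorname{tr}\Phi'}$ of $\mathcal N(0,\Phi'/K)$.

*Transfer to the neurons.* Let $Y_k=\sum_{i\in I_k}(z_i(w_i)-\mathrm E_{\nu_i}z_i)$ with independent $w_i\sim\nu_i$. Couple each $w_i$ optimally, and independently, to some $g_i\sim\mu$. The preceding estimates and Proposition 2 give

$$\mathcal W(\mathcal L(Y_k),\mathcal L(G_k))\le\Big(\sum_{i\in I_k}\mathrm E\|z_i(w_i)-\psi_i(g_i)\|^2\Big)^{1/2}+2e_0+CK^{-3/2}\sqrt T .$$

By Cauchy–Schwarz and Proposition 1(ii), these distances sum to at most $C\delta\sqrt{T+H}$.

Now draw each block $w_{I_k}$ conditionally on $G_k$, independently over $k$, from a coupling that realizes this distance. The block has law $\otimes_{i\in I_k}\nu_i$, and the total correlation between blocks is at most $\mathrm{KL}(\mathcal L(\eta))$. The resulting law $P'$ of $W$ therefore satisfies

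$$\mathrm{KL}(P')\le H+\mathrm{KL}(\mathcal L(\eta)),\qquad\|f-m-\Phi'^{1/2}\eta\|_{L^2}\le C\delta\sqrt{T+H}.$$

By (1), (2), (5) and Proposition 1(iii), $T+F\le(1+C\delta)(T+H+\mathcal E_\Phi(m))$. It remains to minimize over the $\nu_i$. ∎

For the converse, we must show that no correlation between neurons does better. Proposition 1 bounds a sum of squared errors, but dependent errors may add up coherently and dominate the output. Feature learning is such an effect. We therefore do not bound their sum. We estimate it from a small random sample of neurons, and condition on that sample.

**Proposition 5** (Gaussian Decomposition)**.** *Let $W$ have any law $P'$ with $H=\mathrm{KL}(P')<\infty$, and let $\tau=\tau(P')$. On an extended probability space, there are a $\sigma$-field $\mathcal B$, a $\mathcal B$-measurable vector $U$ and a vector $G$ such that*

$$\|f-U-G\|_{L^2}\le C\delta\sqrt{T+H},\qquad\mathrm E\,\mathrm{KL}\big(\mathcal L(G\mid\mathcal B)\,\|\,\mathcal N(0,\Phi')\big)\le(1+2\delta)\tau .$$

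*Proof.* Set $s=\delta^4/A$, $J=\lceil A\delta^{-5}\rceil$ and $K=\lceil J\delta^{-2}\rceil$. Then

$$J/K\le\delta^2,\qquad Js\ge1/\delta,\qquad Ke_0\le4\delta\sqrt T .$$

*Step 1: nearly independent neurons within blocks.* Give the neurons i.i.d. uniform marks $a_i\in[0,1]$, independent of $W$, and let $S(q)=\{i:a_i\le q\}$. With $\mathsf I$ the mutual information, computed for fixed marks, define

$$D(q)=\sum_i\mathrm E\,\mathsf I(w_i;w_{S(q)\setminus\{i\}}).$$

This function is nondecreasing. The chain rule, applied in the order of the marks, gives $\int_0^1D=\tau$, so $D(\frac12)\le2\tau$. There is therefore an integer $0\le j<J$ such that $D(\frac{j+1}K)-D(\frac jK)\le2\tau/J$.

Let $S=S(j/K)$, and let $I_k=S(\frac kK)\setminus S(\frac{k-1}K)$ for $j<k\le K$. Let $\mathcal A$ be generated by the marks and by $w_S$. Write $\tau_k$ for the total correlation of $\mathcal L(w_{I_k}\mid\mathcal A)$. By the chain rule,

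$$\sum_k\mathrm E\tau_k\le\mathrm E\sum_k\sum_{i\in I_k}\mathsf I(w_i;w_{I_k\setminus\{i\}}\mid w_S)=\big(1-\tfrac jK\big)\big(D(\tfrac{j+1}K)-D(\tfrac jK)\big)\le\frac{2\tau}J.\tag{6}$$

The equality holds because, given $i\in I_k$, the sets $S$ and $S\cup I_k\setminus\{i\}$ are Bernoulli subsets of the other indices, with rates $j/K$ and $(j+1)/K$.

For $i\notin S$, let $\nu_i=\mathcal L(w_i\mid\mathcal A)$. The chain rule and (3), with reference laws $\mu^{\otimes n}$ and $\otimes_iP_i'$ respectively, give

$$\mathrm E\sum_{i\notin S}\mathrm{KL}(\nu_i)\le H,\qquad\mathrm E\,\tau\big(\mathcal L(w_{S^c}\mid\mathcal A)\big)\le\tau.\tag{7}$$

*Step 2: exactly Gaussian blocks.* Work conditionally on $\mathcal A$. For $i\notin S$, draw $g_i$ given $w_i$ from an optimal coupling of $\nu_i$ and $\mu$, independently over $i$. Each $g_i$ is standard Gaussian, so $\mathrm{KL}(\mathcal L(g_{I_k}\mid\mathcal A))\le\tau_k$.

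Next, draw a standard Gaussian block $h_{I_k}$ given $g_{I_k}$ from an optimal coupling. Talagrand's inequality and (6) give

$$\mathrm E\sum_{i\notin S}\|g_i-h_i\|^2\le4\tau/J.\tag{8}$$

Finally, with fresh standard Gaussian vectors $\xi_i$, set

$$u_i=\sqrt{1-s}\,h_i+\sqrt s\,\xi_i,\qquad\zeta_i=z_i(w_i)-\psi_i(u_i).$$

Given $\mathcal A$, each block $u_{I_k}$ is standard Gaussian. The Hermite expansion shows that $\mathrm E\|\psi_i(h_i)-\psi_i(u_i)\|^2\le2s\,\mathrm E_\mu\|\nabla\psi_i\|_F^2$. Together with Proposition 1, (7), (8) and $\tau\le H$, this yields

$$\mathrm E\sum_{i\notin S}\|\zeta_i\|^2\le C\big(\delta^4(T+H)+r\tau/J+sAT\big)\le C\delta^4(T+H).\tag{9}$$

*Step 3: a reference law.* Define $\mathbb P^0$ by keeping the law of the marks and of $w_S$, and by making the triples $(w_i,g_i,u_i)$, $i\notin S$, independent given $\mathcal A$. Each pair $(w_i,g_i)$ keeps its conditional law, and $u_i=\sqrt{1-s}\,g_i+\sqrt s\,\xi_i$.

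We bound the relative entropy of the actual law of $(a,w,g,u)$ with respect to $\mathbb P^0$ by the chain rule. The $w_i$ contribute at most $\tau$, by (7). The $g_i$ contribute nothing. By convexity, the $u_i$ contribute at most $\mathrm E\sum_i\|g_i-h_i\|^2/(2s)$. The total is at most

$$\tau+2\tau/(Js)\le(1+2\delta)\tau.\tag{10}$$

*Step 4: sampling.* Form a set $R$ by retaining each $i\notin S$ with probability $\delta^2$, independently of everything else. Let $\mathcal B$ be generated by $\mathcal A$, $R$ and $(w_i,g_i,u_i)_{i\in R}$. Define

$$U=\sum_{i\in S}z_i(w_i)+\sum_{i\in R}\big(\delta^{-2}\zeta_i+\psi_i(u_i)\big)+\sum_{i\notin S\cup R}\bar\psi_i,\qquad Y_k=\sum_{i\in I_k\setminus R}\big(\psi_i(u_i)-\bar\psi_i\big).$$

Given $\mathcal A$ and $R$, draw $G_k\sim\mathcal N(0,\Phi'_{I_k\setminus R})$ conditionally on $Y_k$ from the coupling of Proposition 2, independently over $k$. Draw also an independent $G_0\sim\mathcal N(0,\Phi'_{S\cup R})$, and let $G=G_0+\sum_{k>j}G_k$. Then

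$$f-U-G=\Big(\sum_{i\notin S}\zeta_i-\delta^{-2}\sum_{i\in R}\zeta_i\Big)+\sum_{k>j}(Y_k-G_k)-G_0 .$$

Averaging over $R$ first, the first term has mean square at most $\delta^{-2}\,\mathrm E\sum_i\|\zeta_i\|^2$, which is at most $C\delta^2(T+H)$ by (9). The second has $L^2$ norm at most $Ke_0\le4\delta\sqrt T$. The third has mean square at most $2\delta^2\operatorname{tr}\Phi'$. This proves the first claim.

Apply the same kernels under $\mathbb P^0$, which preserves the bound (10). Under $\mathbb P^0$, the $u_i$ with $i\notin S\cup R$ are independent standard Gaussian vectors given $\mathcal B$. Hence $\mathcal L(G\mid\mathcal B)=\mathcal N(0,\Phi')$ under that law. Data processing to the pair $(\mathcal B,G)$ and the chain rule give the second claim. ∎

We now apply Proposition 5 to the posterior $P$, for which $H\le F$. Let $m=\mathrm E_Pf$, $m'=\mathrm E(U+G)$ and

$$\Theta=\mathrm EL(U+G)+\mathrm E\,\mathrm{KL}\big(\mathcal L(G\mid\mathcal B)\|\mathcal N(0,\Phi')\big).$$

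By (2), $\Theta\le\mathrm E_PL(f)+\tau(P)+C\delta(T+F)$. On the other hand, centering a law cannot increase its relative entropy with respect to a centered Gaussian law. The definition and the convexity of $\mathcal E_{\Phi'}$ then give

$$\Theta\ge\mathrm E\,\mathcal E_{\Phi'}\big(\mathrm E[U+G\mid\mathcal B]\big)\ge\mathcal E_{\Phi'}(m').$$

In particular $\mathcal E_{\Phi'}(m')\le C(T+F)$. Since $\|m-m'\|\le C\delta\sqrt{T+F}$, inequality (5) yields $\mathcal E_\Phi(m)\le\mathcal E_{\Phi'}(m')+C\delta(T+F)$. By (1) and (3), $F=\mathrm E_PL(f)+\tau(P)+\sum_i\mathrm{KL}(P_i)$, and therefore

$$F\ge\sum_i\mathrm{KL}(P_i)+\mathcal E_\Phi(m)+\big[\Theta-\mathcal E_{\Phi'}(m')\big]-C\delta(T+F).\tag{11}$$

The sum is at least $\mathcal I(m)$ and the bracket is nonnegative, so $F\ge\bar F-C\delta(T+F)$. With Proposition 4, this proves our main result.

**Theorem 1** (Deterministic Equivalent)**.** *Under Assumptions 1–4, if $\rho\le\rho_0(\delta)$, then*

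$$|F-\bar F|\le C\delta\,(T+\bar F).$$

*Thus $F=\bar F+o(T+\bar F)$ as $\rho\to0$, uniformly in the dimensions, data, offsets, output weights and loss. For Lipschitz $\sigma$ and $\rho\le1/C$, the error is at most $C\rho^{1/32}(T+\bar F)$.*

The uniformity lets us train $\beta$ as well. It also lets us treat data with some very large eigenvalues, such as uncentered or clustered data.

**Corollary 1** (Both Layers Trained)**.** *Let $\mu=\mathcal N(0,I_p)$, let $\sigma$ be Lipschitz and let $b_i=0$. Give $\sqrt n\beta$ the uniform prior on $\mathcal S^n$, for a fixed finite set $\mathcal S\subset[-1,1]$, and let $F_{\rm all}$ be the free energy when $\beta$ and $W$ are both trained. Let $O\in\mathbb R^{p\times d}$ contain $d$ leading orthonormal eigenvectors of $XX^{\mathsf T}$. Suppose that, as $T\to\infty$,*

$$\lambda_{d+1}(XX^{\mathsf T})=o(n),\qquad n(d+1)\log T=o(T).$$

*For $Z\in\mathbb R^{n\times d}$, let $\bar F(\beta,Z)$ be (4) for the data $(I_p-OO^{\mathsf T})X$, with the rows of $ZO^{\mathsf T}X$ as offsets. Then $F_{\rm all}=M+o(T+M)$, where*

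$$M=\inf_{\beta,Z}\big\{\tfrac12\|Z\|_F^2+\bar F(\beta,Z)\big\}.$$

*Proof.* Conditioning on $\beta$ and $Z=WO$ gives $e^{-F_{\rm all}}=\mathrm E\,e^{-F(\beta,Z)}$. By Theorem 1, we may replace $\bar F$ with $F$ in the definition of $M$.

Since $F\ge0$, we have $F(\beta,Z)+\frac12\|Z\|_F^2\ge(1-\frac1T)M+\frac1{2T}\|Z\|_F^2$. Integrating gives $F_{\rm all}\ge(1-\frac1T)M-\frac{nd}2\log T$.

Conversely, take a near-minimizer $(\beta,Z_0)$. In the Gibbs principle, keep $\beta$ fixed and take $Z\sim\mathcal N(Z_0,T^{-2}I)$. The entropy is at most $n\log|\mathcal S|+\frac12\|Z_0\|_F^2+nd\log T$. By (1) and (2), $\sqrt{T+F(\beta,\cdot)}$ is $C\sqrt T$-Lipschitz, and $\mathrm E\|Z-Z_0\|_F^2=nd/T^2\to0$. This gives the upper bound. ∎

### 3.3. Neural Network Performance

We return to fixed $\beta$ and take $L(f)=\|y-f\|^2/(2\gamma)$. Define

$$Q=(\Phi+\gamma I_T)^{-1},\qquad V=\gamma\Phi Q,\qquad\Lambda(v)=\sum_i\log\mathrm E_\mu e^{v^{\mathsf T}z_i}.$$

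Let $v$ be the unique maximizer of the strongly concave function $v^{\mathsf T}y-\frac\gamma2\|v\|^2-\Lambda(v)$, that is, the solution of

$$\gamma v+\nabla\Lambda(v)=y.\tag{12}$$

Set $\nu_i^*\propto e^{v^{\mathsf T}z_i}\mu$ and $m_*=\sum_i\mathrm E_{\nu_i^*}z_i=y-\gamma v$.

Two identities follow by completing squares. For centered $G$,

$$\frac{\mathrm E\|G\|^2}{2\gamma}+\mathrm{KL}(\mathcal L(G)\|\mathcal N(0,\Phi))=\tfrac12\log\det(I_T+\Phi/\gamma)+\mathrm{KL}(\mathcal L(G)\|\mathcal N(0,V)),\tag{13}$$

so that $\mathcal E_\Phi(m)=L(m)+\frac12\log\det(I_T+\Phi/\gamma)$. For laws $\nu_i$ with $\sum_i\mathrm E_{\nu_i}z_i=m$,

$$\sum_i\mathrm{KL}(\nu_i)+L(m)=v^{\mathsf T}y-\tfrac\gamma2\|v\|^2-\Lambda(v)+\sum_i\mathrm{KL}(\nu_i\|\nu_i^*)+\frac{\|m-m_*\|^2}{2\gamma}.\tag{14}$$

Consequently,

$$\bar F=v^{\mathsf T}y-\tfrac\gamma2\|v\|^2-\Lambda(v)+\tfrac12\log\det(I_T+\Phi/\gamma).$$

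**Theorem 2** (Trained Network)**.** *Under Assumptions 1–3, if $\rho\le\rho_0(\delta)$, then*

$$\mathcal W^2\big(\mathcal L_P(f),\mathcal N(y-\gamma v,V)\big)+\sum_i\mathrm{KL}(P_i\|\nu_i^*)\le C\delta(T+\bar F).$$

*If $\|y-\mathrm E_\mu f\|^2=O(T)$, $\rho\to0$ and $T\to\infty$, the left side is $o(T)$, and $E_{\rm train}-\bar E_{\rm train}\to0$ in probability, where*

$$\bar E_{\rm train}=\frac{\gamma^2}T\|v\|^2+\frac\gamma T\operatorname{tr}\Phi Q .$$

*Proof.* We keep the notation of (11), and write $V'=\gamma\Phi'(\Phi'+\gamma I_T)^{-1}$. Let $m_{\mathcal B}=\mathrm E[U+G\mid\mathcal B]$, and let $\pi$ be the centered version of $\mathcal L(G\mid\mathcal B)$. Apply (13) with $\Phi'$, and then Talagrand's inequality with $\|V'\|\le\gamma$:

$$\Theta-\mathcal E_{\Phi'}(m')\ge\frac{\mathrm E\|m_{\mathcal B}-m'\|^2}{2\gamma}+\mathrm E\,\mathrm{KL}(\pi\|\mathcal N(0,V'))\ge\frac1{2\gamma}\mathcal W^2\big(\mathcal L(U+G),\mathcal N(m',V')\big).$$

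Insert this and (14) in (11), and use Proposition 4. We obtain

$$\sum_i\mathrm{KL}(P_i\|\nu_i^*)+\frac{\|m-m_*\|^2+\mathcal W^2(\mathcal L(U+G),\mathcal N(m',V'))}{2\gamma}\le C\delta(T+\bar F).$$

Proposition 5 controls $f-U-G$ and $m-m'$. Moreover $V^{1/2}=\chi(\Phi^{1/2})$ with $\chi(t)=\sqrt\gamma\,t/\sqrt{t^2+\gamma}$. This function is $1$-Lipschitz, so $\|V^{1/2}-V'^{1/2}\|_F\le C\delta\sqrt T$ by Proposition 1(iii). The triangle inequality proves the first claim.

Under the additional hypotheses, $\bar F\le\mathcal E_\Phi(\mathrm E_\mu f)=O(T)$ and $\frac\gamma2\|v\|^2=L(m_*)\le\bar F$. Under $\mathcal N(m_*,V)$, the variable $\frac1T\|y-f\|^2$ has mean $\bar E_{\rm train}=O(1)$ and variance $O(1/T)$. Its square root is $T^{-1/2}$-Lipschitz in $f$, so the Wasserstein bound transfers this concentration to $P$. ∎

**Theorem 3** (Test Performance)**.** *Under Assumptions 1–3, let $b_i=0$. Let the pairs $(x_t,y_t)$ be i.i.d. from any law, possibly depending on $T$, with $|y_t|\le\kappa$ and $|\mathrm E_\mu f_t|\le\kappa$. Suppose that $\rho\to0$ in probability as $T\to\infty$, and define*

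$$\bar p_t=\mathcal N\Big(y_t-\frac{v_t}{Q_{tt}},\ \frac1{Q_{tt}}-\gamma\Big).$$

*Then the bounded Lipschitz distance between $p^-$ and $\bar p_T$ tends to zero in probability, and*

$$E_{\rm test}-\mathrm E\,\frac1T\sum_{t=1}^T\int c(y_t,u)\,\bar p_t(du)\to0 .$$

*Proof.* We first show that the predictions on new data are tight. Write $f(x)$ for the output at an input $x$, and let $P^-$ be the posterior given the first $T-1$ pairs. Let $x'_1,\dots,x'_{T-1}$ be a fresh sample. Fix a small $\delta$, and let $\Omega$ be the event that $\rho\le\rho_0(\delta)$ for the two samples pooled. This event has probability tending to one and is invariant under swaps $x_t\leftrightarrow x'_t$. Set

$$\Delta=\sup_{P'}\Big\{\sum_{t<T}\mathrm E_{P'}\big(|f(x'_t)|-|f(x_t)|\big)-2\,\mathrm{KL}(P')\Big\}.$$

Symmetrization with independent signs $\varepsilon_t$ and the Gibbs principle give

$$\mathrm E[1_\Omega\Delta]\le2\,\mathrm E\Big[1_\Omega\log\mathrm E_\mu e^{\sum_{t<T}\varepsilon_t|f(x_t)|}\Big].$$

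The absolute values can be removed one at a time, because any positive measure $\lambda$ satisfies

$$\int e^{|u|}d\lambda\int e^{-|u|}d\lambda=\iint\cosh(|u|-|u'|)\,d\lambda\,d\lambda\le\int e^{u}d\lambda\int e^{-u}d\lambda .$$

The logarithm then splits over the neurons. By Jensen's inequality, its average over $\varepsilon$ is at most

$$\sum_i\log\mathrm E_\mu e^{\|z_i\|^2/2}=\sup_{(\nu_i)}\sum_i\big\{\tfrac12\mathrm E_{\nu_i}\|z_i\|^2-\mathrm{KL}(\nu_i)\big\}\le CT\quad\text{on }\Omega .$$

Here $z_i$ is restricted to the first $T-1$ inputs. The last bound uses $\sum_i\mathrm E_\mu\|z_i\|^2\le CT$ and Proposition 1(ii) with $\delta$ small.

Testing (1) with the prior shows that $\mathrm{KL}(P^-)$ and $\sum_{t<T}\mathrm E_{P^-}|f(x_t)|$ are at most $CT$. Taking $P'=P^-$ in $\Delta$ and applying Markov's inequality, we find

$$\mathrm E\,p^-(|u|>u_0)\le C/u_0+o(1)\qquad\text{for every }u_0>0.$$

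The random measures $p^-$ are therefore tight.

Let now $p^+$ be the law of $f_T$ under $P$, so that

$$p^+(du)\propto e^{-(y_T-u)^2/(2\gamma)}\,p^-(du).\tag{15}$$

By Theorem 2 and exchangeability, $\mathcal W(p^+,\mathcal N(y_T-\gamma v_T,V_{TT}))\to0$ in probability. The variable $v_T$ is tight, since $\|v\|^2\le CT$. Also

$$1-V_{TT}/\gamma=\gamma Q_{TT}\ge\gamma/(\gamma+\Phi_{TT})\ge1/C.$$

Take any subsequential limit in law of $(y_T,v_T,Q_{TT},p^-)$. The reweighting (15) is weakly continuous, so in the limit it maps $p^-$ to $\mathcal N(y_T-\gamma v_T,V_{TT})$. It is injective, and a direct computation shows that it maps $\bar p_T$ to that same law. Thus $p^-=\bar p_T$ in every limit, which is the first claim. The second follows by exchangeability. ∎

If $\Lambda$ were replaced with $\frac12v^{\mathsf T}\Phi v$, equation (12) would give $v=Qy$, which is kernel ridge regression. Two examples show that the network can do much better than this, and that the range of validity is sharp. In both, $\mu=\mathcal N(0,I_p)$, $\sigma=\sin$, $\beta_i=n^{-1/2}$, and the $x_t$ are independent and uniform on the unit sphere.

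*Feature learning.* Let $y_t=\sin(w_\star^{\mathsf T}x_t)$ with $\|w_\star\|^2=p$. The laws

$$\nu_i=(1-\sqrt{e/n})\,\mu+\sqrt{e/n}\;\mathcal N(w_\star,I_p)$$

have mean output exactly $y$. Hence $\frac\gamma2\|v\|^2\le\mathcal I(y)\le\frac12p\sqrt{en}$. For $p\sqrt n\ll T\ll pn$, Theorem 3 then shows that the predictive law is asymptotically centered on the true label. This includes $n=p$ and $T=p^{7/4}$, where ridge regression with a rotation-invariant kernel learns at best the linear part of the target [24].

*Failure at $T\asymp np$.* Let $y=0$, $n=p\to\infty$ and $T=\alpha np$, with $\alpha$ a fixed positive integer, so that $\rho$ is bounded in probability. Testing (1) with $\mathcal N(0,I_p/\alpha)^{\otimes n}$ gives

$$F/T\le(1/\gamma+\log\alpha)/(2\alpha).$$

On the other hand, $\Phi_{st}=e^{-1}\sinh(x_s^{\mathsf T}x_t)$. By the Schur product theorem, $\Phi\succeq N/(6e)$ with $N_{st}=(x_s^{\mathsf T}x_t)^3$. Since $\mathrm E\|N-I_T\|_F^2\le15T^2/p^3=o(T)$, we have in probability

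$$\bar F/T\ge\tfrac12\log\big(1+1/(6e\gamma)\big)-o(1).$$

For large $\alpha$, the difference $\bar F-F$ is thus of order $T$. The condition $\rho\to0$ in Theorem 1 cannot be weakened to $\rho=O(1)$.

## 4. CONCLUDING REMARKS

As long as the parameters far outnumber the data, learning the input connections has two separate effects. It moves the mean output according to the non-linear equation (12), which accounts for the learnt features. It also correlates the neurons, in such a way that the fluctuations are those of Gaussian process regression with the untrained kernel of [1]. Theorems 1 and 2 use the architecture only through Proposition 1, so they hold for any sum of independent units that satisfies its conclusions.

The results describe the equilibrium of training. They do not bound the time needed to reach it, or the cost of evaluating $\Lambda$. They require each output weight to be small, and the exponent $1/32$ has not been optimized. The remaining cases of interest are deeper networks and the regime $T\asymp np$, where the last example shows that the untrained kernel no longer suffices.
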